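\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\Su}{\mathbb S}
\newcommand{\T}{\mathcal T}

\title[Asymptotic normality of transformed hazard estimates]
{When are transformed cumulative hazard estimates asymptotically normal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many parameters in survival analysis solve a differential equation driven by
cumulative hazards, and can be estimated by inserting hazard estimates into that
equation. Ryalen, Stensrud and R{\o}ysland proved that such plugin estimators are
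asymptotically normal when the coefficient has two continuous derivatives and the
hazard errors behave like martingales. We replace these assumptions by a condition
that is necessary and sufficient. The coefficient is only assumed locally Lipschitz,
the cumulative hazards may jump, and their errors may have any tight mean zero
Gaussian limit. In nondegenerate cases the condition says that the coefficient is
differentiable after it has been integrated along the true solution. Necessity
follows from a rigidity property of Gaussian processes under Volterra maps. We also
show that, for every locally Lipschitz coefficient, asymptotic normality holds at
almost every hazard. The bootstrap is valid exactly when the limit is Gaussian, and
the covariance can then be estimated without derivatives.
\end{abstract}
\maketitle

\section{Outline}

Hazards are convenient to model, but the quantities one wants to report are usually
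of another kind, such as a survival probability or the expected time spent in a
state. Ryalen, Stensrud and R{\o}ysland \cite{RSR} observed that many of these solve
an equation $dX=F(X_-)\,dA$, where $A$ is a vector of cumulative hazards, and
proposed to estimate $X$ by solving the equation with an estimate of $A$. They proved
consistency when $F$ is locally Lipschitz and the hazard estimators are predictably
uniformly tight (P-UT). Their main result \cite[Theorem 2]{RSR}, on which the tests
in \cite{SRR} rest, gives a Gaussian limit and a consistent covariance estimator. It
asks for much more. The function $F$ must have two bounded continuous derivatives,
$A$ must be continuous, the normalized hazard error must converge to a Gaussian
martingale, and both this error and its quadratic variation must be P-UT.

These requirements exclude useful cases. Absolute differences and capacity limits
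put kinks in $F$. Tied event times give jumps in $A$. In rate models and non-Markov
multistate models the hazard error has a Gaussian limit that is in general not a
martingale \cite{LWYY,Glidden}.

Other sufficient conditions are known. Gill and Johansen \cite{GJ} treat linear
equations and estimators of bounded variation without martingales. Smooth nonlinear
equations can be handled in $p$-variation norms \cite{DN}, or by semimartingale
methods \cite{KP2}. The delta method extends to directionally differentiable maps
\cite{Shapiro,Duembgen}, and for such maps and Gaussian errors, Fang and Santos
\cite{FS} show that the bootstrap works exactly when the derivative is linear on the
support of the error. All these results start from differentiability. Van der Vaart
\cite{vdV} deduces differentiability, but from the existence of a regular estimator,
which is an assumption about all local alternatives.

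Here we determine exactly when the plugin estimator is asymptotically normal. We keep
only the assumptions of the consistency theorem in \cite{RSR}, together with
convergence of the hazard error. Theorem \ref{thm:main} gives a deterministic
condition that is equivalent to convergence in law, and a second one that is
equivalent to convergence to a Gaussian process. Necessity is deduced from the limit
law of one estimator at one parameter value. Such a converse to the delta method is
false for general Lipschitz maps, and we know of no earlier one for differential
equations. Theorem \ref{thm:ae} shows that no differentiability assumption is needed
at almost every hazard. Proposition \ref{prop:thin} shows that the remaining P-UT
assumption can always be met by thinning the hazard estimate. Theorems \ref{thm:cov}
and \ref{thm:boot} concern covariances and the bootstrap. Proofs are in the Appendix.

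\section{Parameters}\label{sec:par}

Let $\D$ be the space of c\`adl\`ag functions from $[0,\T]$ to a Euclidean space,
with the uniform norm $\|\cdot\|$. We write $\|y\|_{s-}=\sup_{u<s}|y_u|$, and $v(y)$
for the total variation of $y$. Matrices carry the operator norm, and $\int_0^t$
means $\int_{(0,t]}$. Our parameter is a solution of
\begin{equation}\label{eq:ode}
 X_t=X_0+\int_0^t F(X_{s-})\,dA_s .
\end{equation}
Here $A\in\D$ is $k$-dimensional, $A_0=0$, and $m:=v(A)<\infty$. Jumps are allowed.
We let $\mu$ be the variation measure of $A$, so that $dA=a\,d\mu$ with $|a|=1$.

The function $F=(F_1,\dots,F_k)$ takes values in the $d\times k$ matrices. It is
locally Lipschitz on an open set $O\subset\R^d$ that contains the closure of the
range of $X$. We multiply $F$ by a smooth cutoff that equals one near this closure,
and may then assume that $F$ is bounded and $L$-Lipschitz on $\R^d$. By Theorem
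\ref{thm:approx}, the probability that the cutoff affects the estimator tends to
zero.

Errors of size $1/r$ are propagated by the difference quotients
\[
 D_r(s,x):=r\{F(X_{s-}+x/r)-F(X_{s-})\},\qquad b_r(s,x):=D_r(s,x)a_s .
\]

\begin{definition}
A \emph{drift} is a Borel map $b:(0,\T]\times\R^d\to\R^d$ such that $b(s,0)=0$ and
$b(s,\cdot)$ is Lipschitz, uniformly in $s$. It is \emph{linear} if $b(s,x)=B_sx$
for matrices $B_s$. For $y\in\D$, let $\Psi_b(y)$ be the unique solution $z\in\D$ of
\[
 z_t=y_t+\int_0^t b(s,z_{s-})\,d\mu_s,
\]
and put $\Psi_r:=\Psi_{b_r}$. We say that $b$ is \emph{tangent on} a set
$\Su\subset\D$ if
\begin{equation}\label{eq:tangent}
 \lim_{r\to\infty} r\int_0^t\{F(X_{s-}+z_{s-}/r)-F(X_{s-})\}\,dA_s
 =\int_0^t b(s,z_{s-})\,d\mu_s
\end{equation}
for every $t\le\T$ and every $z\in\Psi_b(\Su)$.
\end{definition}

It is often enough to look at constant $z$. Put
$G_t(x):=\int_0^tF(X_{s-}+x)\,dA_s$, and consider the condition
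\begin{equation}\tag{D}\label{eq:D}
 \text{for every $t\le\T$, $G_t$ is differentiable at $0$, with derivative $K_t$.}
\end{equation}
The idea of comparing equations through the time integrals of their coefficients
comes from the theory of continuous dependence; see Kurzweil \cite{Kurzweil} and
Artstein \cite{Artstein}.

\begin{lemma}\label{lem:D}
Suppose that every $G_t$ has a one-sided derivative at $0$ in every direction $x$.
Then this derivative equals $\int_0^tb(s,x)\,d\mu_s$ for a drift $b$ that is tangent
on $\D$. Under \eqref{eq:D}, we may take $b(s,x)=B_sx$, where $dK=B\,d\mu$.
\end{lemma}

By dominated convergence, \eqref{eq:D} holds if $F$ is differentiable at $X_{s-}$ for
$\mu$-almost every $s$, and then $dK_s=\sum_j\nabla F_j(X_{s-})\,dA^j_s$. Here are
three examples with nonsmooth $F$.

\subsection{Area between survival curves}\label{ex:area}
Let $dS^j=-S^j_-\,dA^j$ for two groups $j=1,2$, and let
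$dC_t=|S^1_{t-}-S^2_{t-}|\,dt$. The area $C$ is used to compare curves that may cross
\cite{LDX}. The vector $(S^1,S^2,C)$ solves \eqref{eq:ode} with driver
$(A^1,A^2,t)$.

\subsection{Treatment with limited capacity}\label{ex:cap}
Let $S$ be the healthy fraction of a population and $Q$ the fraction that needs
treatment. If at most a fraction $c$ can be treated at a time, a simple model is
\[
 dS=-S_-\,dA^1,\qquad dQ=S_-\,dA^1-\min(Q_-,c)\,dA^2 .
\]
Here $A^1$ and $A^2$ are the cumulative hazards of disease and of recovery under
treatment. Comparing one-sided derivatives shows that \eqref{eq:D} holds if and only
if $\{s:Q_{s-}=c\}$ is $dA^2$-null.

\subsection{A coefficient without derivatives along the solution}\label{ex:rough}
Let $\chi(w)=\max(0,1-|2w-3|)$, which vanishes outside $[1,2]$, and put
\begin{gather*}
 f(u,x)=\sum_{j\ge1}2^{-j}\chi(2^j|x|)\sin(2^ju+j),\\
 F(u,x)=\begin{pmatrix}1&0\\1+f(u,x)&-1\end{pmatrix}.
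\end{gather*}
The terms of $f$ are uniformly Lipschitz, and at most one is nonzero at any point, so
$F$ is Lipschitz. With $A^1_t=A^2_t=t$ and $X_0=0$ we get $X_t=(t,0)$.

The quotient $f(u,x)/x$ is zero at $x=2^{-j}$, and equals $\frac23\sin\theta_j$ at
$x=\frac32 2^{-j}$, where $\theta_j=2^ju+j$. Since $2\theta_j-\theta_{j+1}=j-1$, we
cannot have $\sin\theta_j\to0$. So $F$ fails to be directionally differentiable at
every point of the solution. Yet $|\int_0^tf(s+u,x)\,ds|\le2x^2$, and \eqref{eq:D}
holds with $K=0$.

\section{Plugin estimators}

For each $n$ we are given a filtered probability space that satisfies the usual
conditions. A sequence of semimartingales $S^n$ is P-UT if the variables
$\|\int_0^\cdot H\,dS^n\|$, for all $n$ and all predictable $H$ with $|H|\le1$, form
a family that is bounded in probability. This is a standard equivalent form of the
definition in \cite[VI.6a]{JS}. Any sequence with $v(S^n)=O_P(1)$ is P-UT. In that
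case adaptedness is no restriction, since we may use the filtration in which all data
are known at time zero.

Convergence in law in $\D$ refers to the uniform norm, as in \cite{VW}. For continuous
limits it is the same as convergence in the Skorohod topology.

Let $\hat X^n_0$ be measurable at time zero, let $\hat A^n$ be a semimartingale with
$\hat A^n_0=0$, and let $r_n\to\infty$. We assume that
\begin{enumerate}
\item[(A1)] $\{\hat A^n\}_n$ is P-UT,
\item[(A2)] $(Z^n_0,W^n):=r_n(\hat X^n_0-X_0,\hat A^n-A)$ converges in law to a tight
element $(Z_0,W)$ of $\R^d\times\D$.
\end{enumerate}
As in \cite{RSR}, the plugin estimator is the solution of
\begin{equation}\label{eq:plugin}
 \hat X^n_t=\hat X^n_0+\int_0^tF(\hat X^n_{s-})\,d\hat A^n_s .
\end{equation}
We put $Z^n:=r_n(\hat X^n-X)$ and
\[
 Y^n:=Z^n_0+\int_0^\cdot F(X_{s-})\,dW^n_s,\qquad
 Y:=Z_0+\int_0^\cdot F(X_{s-})\,dW_s .
\]
The process $W$ need not be a semimartingale. For $f,w\in\D$ with $v(f)<\infty$ we
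define $\int_0^tf_{s-}\,dw_s:=f_tw_t-f_0w_0-\int_0^t(df_s)w_s$. This agrees with the
stochastic integral when $f$ is adapted and $w$ is a semimartingale, and
\begin{equation}\label{eq:parts}
 \Big\|\int_0^\cdot f_{s-}\,dw_s\Big\|\le(2\|f\|+v(f))\|w\| .
\end{equation}
Thus $Y^n$ converges in law to $Y$, which is mean zero Gaussian if $(Z_0,W)$ is.

The first theorem needs no derivatives.

\begin{theorem}\label{thm:approx}
Under \textup{(A1)} and \textup{(A2)}, $\|Z^n-\Psi_{r_n}(Y^n)\|\to0$ in probability.
In particular, $\|\hat X^n-X\|=O_P(1/r_n)$.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that \textup{(A1)} and \textup{(A2)} hold, and let $\Su\subset\D$ be the
support of the law of $Y$.
\begin{enumerate}[(i)]
\item If a drift $b$ is tangent on $\Su$, then $\|Z^n-\Psi_b(Y^n)\|\to0$ in
probability. Hence $Z^n$ converges in law, jointly with $(Z^n_0,W^n)$, to the solution
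of
\begin{equation}\label{eq:limit}
 Z_t=Z_0+\int_0^tb(s,Z_{s-})\,d\mu_s+\int_0^tF(X_{s-})\,dW_s .
\end{equation}
\end{enumerate}
Suppose in addition that $Y$ is a mean zero Gaussian process and that
$r_{n+1}/r_n\to1$, as is the case for $r_n=\sqrt n$.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item $Z^n$ converges in law if and only if some drift is tangent on $\Su$.
\item $Z^n$ converges in law to a Gaussian process if and only if some linear drift
is tangent on $\Su$. The limit then has mean zero.
\item Under \eqref{eq:D}, $Z^n$ has a Gaussian limit. Conversely, if $Z^n$ has a
Gaussian limit $Z$ such that $\Cov(Z_{s-})$ is nonsingular for $\mu$-almost every
$s$, then \eqref{eq:D} holds.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:source}
In \cite[Theorem 2]{RSR}, $r_n=\sqrt n$ and $W^n$ is P-UT. Hence
$\hat A^n=A+W^n/\sqrt n$ satisfies (A1). Since $F$ is smooth, \eqref{eq:D} holds, and
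\eqref{eq:limit} is the limit equation found there. We read that theorem as its proof
does: the convergence of $Z^n_0$ and $W^n$ is joint, and $W$ is continuous and
independent of $Z_0$. Its covariance statement is contained in Theorem \ref{thm:cov}.
\end{remark}

The necessity statements depend on the structure of \eqref{eq:ode}. To see why,
consider the map of the plane that rotates $x$ by the angle $\log|x|$. It is Lipschitz
and has no derivative at the origin in any nonzero direction, but it preserves every
law $N(0,\sigma^2I)$. We must rule out such behavior.

Call $\Theta:\D\to\D$ a \emph{Volterra map} if $N(y):=\Theta(y)-y$ satisfies
\begin{equation}\label{eq:volterra}
 |N(y)_t-N(y')_t|\le c\int_0^t\|y-y'\|_{s-}\,d\mu_s
\end{equation}
for a constant $c$ and all $y,y',t$. Then
$\|\Theta(y)-\Theta(y')\|_{s-}\le(1+cm)\|y-y'\|_{s-}$, so compositions of Volterra
maps are Volterra maps.

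\begin{lemma}\label{lem:rigid}
Let $Y$ and $Z$ be tight random elements of $\D$, each of them Gaussian. Suppose that
$Z=\Theta_1(Y)$ and $Y=\Theta_2(Z)$ for Volterra maps $\Theta_1,\Theta_2$. Then $Y$
and $Z$ are jointly Gaussian, and their centered coordinates span the same closed
subspace of $L^2(P)$. If $Y$ and $Z$ have the same law, then $Y=Z$ almost surely.
\end{lemma}

No restriction is placed on the covariance in this lemma. This matters here, since
initial values are often known and $F$ often has fewer columns than rows.

We next show that normality is the typical case. Following Phelps \cite{Phelps}, a
subset of a separable Banach space is \emph{Gaussian null} if it lies in a Borel set
that has measure zero under every Gaussian measure with full support. In finite
dimensions these are the Lebesgue null sets.

Let $\mathbb V$ be the space of pairs $(x,w)\in\R^d\times\D$ with $w_0=0$ and finite
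norm $|x|+v(w)$. Let $\mathbb E$ be a separable Banach space that is continuously
embedded in $\mathbb V$, and let $\overline{\mathbb E}$ be its closure in
$\R^d\times\D$ under the uniform norm. We regard $\theta_0+\mathbb E$, for a fixed
$\theta_0\in\mathbb V$, as a model for $(X_0,A)$.

\begin{theorem}\label{thm:ae}
For every locally Lipschitz $F$ on $O$ there is a Gaussian null set
$\mathcal N\subset\mathbb E$ with the following property. Let
$(X_0,A)=\theta_0+\theta$ with $\theta\in\mathbb E\setminus\mathcal N$, and suppose
that \eqref{eq:ode} has a solution whose range has its closure in $O$. Then $Z^n$
converges in law to a mean zero Gaussian process, for all estimators that satisfy
\textup{(A1)} and \textup{(A2)} with a mean zero Gaussian limit in
$\overline{\mathbb E}$.
\end{theorem}

For example, let $X_0$ be known, and let $\mathbb E$ consist of the pairs
$(0,\int_0^\cdot\alpha_s\,ds)$ with $\alpha$ continuous, normed by $\|\alpha\|$. The
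strictly positive hazards form an open subset of $\mathbb E$. The closure
$\overline{\mathbb E}$ contains $(0,w)$ for every continuous $w$ with $w_0=0$, so all
continuous mean zero Gaussian limits $W$ are covered. Known components of $A$, such as
$A^j_t=t$, can be placed in $\theta_0$.

It remains to discuss (A1). For Aalen's additive regression, with covariates $U^i$,
counting processes $N^i$ and normalized at-risk Gram matrix $\Gamma^n$, we have
\[
 v(\hat A^n)\le\sup_{t\le\T}|(\Gamma^n_t)^{-1}|\,
 \frac1n\sum_{i=1}^n\int_0^\T|U^i_{s-}|\,dN^i_s .
\]
So (A1) holds whenever both factors are $O_P(1)$, whether or not the model describes
the intensities correctly.

For an arbitrary estimator, (A1) can be enforced. Given $u\in\D$ and $\delta>0$, let
$\sigma_0=0$ and
\[
 \sigma_{i+1}=\inf\{t\in(\sigma_i,\T]:|u_t-u_{\sigma_i}|>\delta\},
 \qquad\inf\emptyset=\infty .
\]
The \emph{skeleton} $u^{[\delta]}$ equals $u_{\sigma_i}$ on
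$[\sigma_i,\sigma_{i+1})$. It has finitely many jumps, each of size at least $\delta$,
and $\|u-u^{[\delta]}\|\le\delta$.

\begin{proposition}\label{prop:thin}
Let $\hat A^n$ be any c\`adl\`ag processes that start at zero and satisfy
\textup{(A2)}. Let $v_{n,j}$ be the total variation of the skeleton of $\hat A^n$ at
level $2^{-j}/r_n$. Let $j_n$ be the largest $j\in\{0,\dots,n\}$ with
$v_{n,j}\le3v_{n,0}+1$, and let $\tilde A^n$ be the corresponding skeleton. Then
$v(\tilde A^n)=O_P(1)$ and $r_n\|\tilde A^n-\hat A^n\|\to0$ in probability. Thus
$\tilde A^n$ satisfies \textup{(A1)}, and it satisfies \textup{(A2)} with the same
limit.
\end{proposition}

\section{Plugin estimator examples}

In the first three examples, $r_n=\sqrt n$, the initial value is known, and (A1) and
(A2) hold with $W$ mean zero Gaussian. The last two examples show that our standing
assumptions cannot simply be dropped.

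\subsection{Area between survival curves}
Let the time component of the driver be exact. By Lemma \ref{lem:D} and Theorem
\ref{thm:main}(i), the normalized error of the area converges to
\[
 \int_0^\cdot\big\{\sign(S^1_s-S^2_s)\zeta_s+1_{\{S^1_s=S^2_s\}}|\zeta_s|\big\}\,ds,
\]
where $\zeta=Z^1-Z^2$ and $\sign(0)=0$. A Gaussian limit $Z$ must have mean zero. So
$Z$ is Gaussian if and only if $\zeta_s$ has variance zero at almost every $s$ where
the curves agree. This shows that the exceptional set in Theorem \ref{thm:ae} can
contain a null hypothesis of interest.

\subsection{Treatment with limited capacity}
The limit always exists, by Lemma \ref{lem:D}. While $Q_{s-}=c$, the equation for the
error of $Q$ contains the term $-\min(Z^2_{s-},0)\,dA^2_s$. If $\{s:Q_{s-}=c\}$ is
$dA^2$-null, the limit is Gaussian, however often the capacity is crossed.

\subsection{A coefficient without derivatives along the solution}
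Since \eqref{eq:D} holds with $K=0$, the limit is the Gaussian process
$(W^1,W^1-W^2)$.

\subsection{Hazard estimates that oscillate}
Let $dX^1=dA^1$ and $dX^2=X^1\,dA^2$, with $A_t=(t,t)$ and $X_0=\hat X^n_0=0$. For any
$M_n\to\infty$, put $\epsilon_n=M_n^{-1/2}/r_n$, $\omega_n=M_n/\epsilon_n$ and
\[
 \hat A^n_t=A_t+\epsilon_n(\cos\omega_nt-1,\ \sin\omega_nt).
\]
Then $\|W^n\|\to0$ and $v(\hat A^n)\le m+M_n\T$. However, the second coordinate of
$Z^n_\T$ is $r_n\epsilon_n^2\omega_n\T/2+o(1)=M_n^{1/2}\T/2+o(1)$. So no diverging
bound on the variation can replace (A1), even for affine $F$.

\subsection{H\"older coefficients}\label{ex:holder}
Let $dX^1=0$ and $dX^2=f(X^1)\,dt$, with an exact driver. Take $r_n=\sqrt n$,
$X_0=(x,0)$ and $\hat X^n_0=(x+g/\sqrt n,0)$, where $g$ is standard normal. The second
coordinate of $Z^n_\T$ is $\T\sqrt n\{f(x+g/\sqrt n)-f(x)\}$.

Let $f$ be an independent fractional Brownian motion with index $h<1$. For each $x$
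this coordinate has the law of $\T n^{(1-h)/2}|g|^hg'$, with $g'$ an independent
standard normal. By the Borel--Cantelli lemma it diverges almost surely along $n=2^j$.
By Fubini's theorem, for almost every path $f$, the sequence $Z^n$ is not tight for
almost every $x$. These paths are locally H\"older of every order below $h$. Hence
Theorem \ref{thm:ae} fails for every H\"older exponent below one.

\section{Performance}

\subsection{Covariance}
When $W$ is a martingale, the covariance recursion of \cite{RSR} can be kept, with
differences in place of derivatives. Let $e_1,\dots,e_d$ be the unit vectors, and
define the matrix process $\hat K^n$ by
\begin{equation}\label{eq:Khat}
 \hat K^n_te_l:=r_n\int_0^t\{F(\hat X^n_{s-}+e_l/r_n)-F(\hat X^n_{s-})\}\,d\hat A^n_s .
\end{equation}

\begin{theorem}\label{thm:cov}
Suppose that \textup{(A1)}, \textup{(A2)} and \eqref{eq:D} hold, and that
\begin{enumerate}[(i)]
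\item $A$ is continuous, and $W$ is a continuous mean zero Gaussian martingale with
$\Cov(W_t)=\Sigma_t$,
\item $Z_0$ is mean zero Gaussian and independent of $W$, and $\hat V^n_0$ is
measurable at time zero and consistent for $\Cov(Z_0)$,
\item $\hat\Sigma^n$ is adapted and c\`adl\`ag, starts at zero, has positive
semidefinite increments, and $\|\hat\Sigma^n-\Sigma\|\to0$ in probability.
\end{enumerate}
Let $V_t=\Cov(Z_t)$, and let $\hat V^n$ solve
\begin{equation}\label{eq:Vhat}
\begin{split}
 \hat V^n_t=\hat V^n_0&+\int_0^t\hat V^n_{s-}\,d(\hat K^n_s)^\intercal
 +\int_0^t(d\hat K^n_s)\hat V^n_{s-}\\
 &+\int_0^tF(\hat X^n_{s-})\,d\hat\Sigma^n_s\,F(\hat X^n_{s-})^\intercal .
\end{split}
\end{equation}
Then $V$ solves the same equation with $(V_0,K,X,\Sigma)$ in place of the estimates,
and $\|\hat V^n-V\|\to0$ in probability. If $F$ is continuously differentiable, this
also holds with $\hat K^n=\sum_j\int_0^\cdot\nabla F_j(\hat X^n_{s-})\,d\hat A^{n,j}_s$.
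\end{theorem}

If a P-UT sequence $W^n$ converges in law to $W$, then $[W^n]$ converges in law to
$[W]$ \cite[Theorem VI.6.26]{JS}. In the setting of Remark \ref{rem:source} we may
therefore take $\hat\Sigma^n=[W^n]=n[\hat A^n]$. The last choice of $\hat K^n$ then
gives the estimator in \cite{RSR}.

\begin{remark}
That estimator can fail when $F$ is differentiable everywhere with a bounded gradient.
In the system of Section \ref{ex:holder}, take $x=0$, $f(u)=u^2\sin(1/u)$,
$\hat V^n_0=V_0$ and $\hat\Sigma^n=0$. The second coordinate has limiting variance
zero. The gradient version estimates it by
$t^2f'(g/\sqrt n)^2=t^2\cos^2(\sqrt n/g)+o_P(1)$, and $E\cos^2(\sqrt n/g)\to1/2$.
\end{remark}

\subsection{Resampling}
Without martingale structure, confidence bands are usually found by resampling. Let
$(\hat X^{n*j}_0,\hat A^{n*j})$, $j\ge1$, be bootstrap replicates, computed from the
data and from i.i.d.\ auxiliary variables. Let $\hat X^{n*j}$ solve \eqref{eq:plugin}
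for replicate $j$, and put $Z^{n*j}=r_n(\hat X^{n*j}-\hat X^n)$.

We call the bootstrap \emph{valid} for an estimator $\hat\theta^n$ of $\theta$ if, for
every $p$,
\[
 r_n(\hat\theta^n-\theta,\ \hat\theta^{n*1}-\hat\theta^n,\dots,
 \hat\theta^{n*p}-\hat\theta^n)
\]
converges in law to $p+1$ i.i.d.\ tight elements. This is the unconditional form of
bootstrap consistency; see \cite{BK}. The next result is analogous to that of Fang and
Santos \cite{FS}, but it does not assume directional differentiability.

\begin{theorem}\label{thm:boot}
Suppose that \textup{(A1)} and \textup{(A2)} hold, that $(Z_0,W)$ is mean zero
Gaussian, and that $r_{n+1}/r_n\to1$. Suppose that the bootstrap is valid for
$(\hat X^n_0,\hat A^n)$, and that each replicate satisfies \textup{(A1)} for
filtrations in which its initial value is known at time zero. Then the bootstrap is
valid for $\hat X^n$ if and only if $Z^n$ converges in law to a Gaussian process $Z$.

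In that case, write $E^*$ for expectation given the data, let $Z^*=Z^{n*1}$, and put
\[
 \hat M^n_t:=E^*\big[Z^*_t(Z^*_t)^\intercal e^{-|Z^*_t|^2/2}\big]\big/
 E^*\big[e^{-|Z^*_t|^2/2}\big].
\]
Then $\hat M^n_t(I-\hat M^n_t)^{-1}\to\Cov(Z_t)$ in probability, uniformly in $t$.
\end{theorem}

The weights in $\hat M^n$ make moment assumptions on the replicates unnecessary.

\section*{Appendix: Proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Let $Y^n$ converge in law to a tight $Y$. If maps $g_n$ have a common
Lipschitz constant and converge pointwise to $g$ on the support of $Y$, then
$g_n(Y^n)$ converges in law to $g(Y)$ \cite[Theorem 1.11.1]{VW}.
\item[(F2)] A tight law on $\D$ is determined by its finite-dimensional distributions.
If $Y$ is tight and Gaussian, then $E\|Y\|^2<\infty$, and continuous linear images of
$Y$ are Gaussian. If it also has mean zero, its support is a closed linear subspace
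\cite{VW,Bogachev}.
\item[(F3)] Let $S^n$ be P-UT, and let $H^n$ be adapted and left-continuous. If
$\|H^n\|=O_P(1)$, then $\int H^n\,dS^n$ is P-UT. If $\|H^n\|=o_P(1)$, then
$\|\int H^n\,dS^n\|=o_P(1)$. Both claims follow from the definition by stopping.
\end{enumerate}
We also need an elementary form of equicontinuity.
\begin{enumerate}
\item[(F4)] If $|f^j_t-f^j_s|\le c\mu((s,t])$ for all $j$ and $s<t$, and $f^j$
converges on a dense set that contains $\T$, then $f^j$ converges uniformly.
\end{enumerate}
Indeed, $\mu((t,u])\to0$ as $u\downarrow t$, so $f^j$ converges at every $t$.
Uniformity follows because, for each $\delta>0$, there are $0=t_0<\dots<t_p=\T$ with
$\mu((t_i,t_{i+1}))\le\delta$ for all $i$.

\subsection*{Properties of drifts, and proof of Lemma \ref{lem:D}}
By symmetry,
\begin{equation}\label{eq:simplex}
 \mu^{\otimes j}\{0<s_1<\dots<s_j\le\T\}\le m^j/j!,
\end{equation}
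even if $\mu$ has atoms. Picard iteration and Gronwall's inequality therefore work as
usual. For a drift $b$ with Lipschitz constant $\ell$, they show that $\Psi_b$ is well
defined, that $\Psi_b(0)=0$, and that
\begin{equation}\label{eq:gronwall}
 \sup_{s\le t}|\Psi_b(y)_s-\Psi_b(y')_s|\le e^{\ell m}\sup_{s\le t}|y_s-y'_s| .
\end{equation}
The inverse of $\Psi_b$ is $z\mapsto z-\int_0^\cdot b(s,z_{s-})\,d\mu_s$. By
\eqref{eq:gronwall}, both $\Psi_b$ and its inverse are Volterra maps. Every $b_r$ has
Lipschitz constant at most $L$.

For drifts with a common Lipschitz constant, write $\beta_j\rightharpoonup b$ if
$\int_0^t\beta_j(s,x)\,d\mu_s\to\int_0^tb(s,x)\,d\mu_s$ for all $t$ and $x$.

\begin{lemma}\label{lem:drift}
\begin{enumerate}[(i)]
\item Every sequence of drifts with a common Lipschitz constant has a subsequence
that converges to a drift in this sense.
\item If $\beta_j\rightharpoonup b$, then $\Psi_{\beta_j}(y)\to\Psi_b(y)$ for every
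$y\in\D$.
\item A drift $b$ is tangent on $\Su$ if and only if $\Psi_r(y)\to\Psi_b(y)$ as
$r\to\infty$ for every $y\in\Su$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ell$ be the common constant. Along a diagonal subsequence,
$\beta_j(\cdot,x)$ converges weakly in $L^2(\mu)$ to some $b(\cdot,x)$, for every
$x\in\mathbb Q^d$. Closed convex sets are weakly closed. So outside one null set,
$b(s,0)=0$ and $|b(s,x)-b(s,x')|\le\ell|x-x'|$ for all rational $x,x'$. Set $b=0$ on
that null set, and extend by continuity in $x$. The common Lipschitz bound extends the
convergence to all $x$.

(ii) and (iii). Let $z=\Psi_b(y)$, let $\beta$ be a drift with constant $\ell$, and
put $h=\int_0^\cdot(b-\beta)(s,z_{s-})\,d\mu_s$. Then $z=\Psi_\beta(y+h)$, so
\[
 (1+\ell m)^{-1}\|h\|\le\|\Psi_b(y)-\Psi_\beta(y)\|\le e^{\ell m}\|h\| .
\]
By (F4), along a sequence of drifts $\beta$ with a common constant, $\|h\|\to0$ if and
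only if $h_t\to0$ for every $t$. Taking $\beta=b_r$ gives (iii). If
$\beta_j\rightharpoonup b$, then $\int_0^t(b-\beta_j)(s,z_{s-})\,d\mu_s\to0$ for every
step function $z$. Step functions are dense in $\D$, so this holds for all $z$, which
gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:D}]
We have $\int_0^tb_r(s,x)\,d\mu_s=r\{G_t(x/r)-G_t(0)\}$, which converges by
assumption. By Lemma \ref{lem:drift}(i), the limit is the integral of a drift $b$. So
$b_r\rightharpoonup b$, and $b$ is tangent on $\D$ by parts (ii) and (iii). Under
\eqref{eq:D} we have $K_0=0$ and $|K_t-K_s|\le L\mu((s,t])$. Hence $dK=B\,d\mu$ with
$B$ bounded, and $b_r$ converges to the linear drift $B$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:approx}}
We approximate integrands by step processes, as in \cite{JMP,KP}. The additional point
is that $D_{r_n}$ may oscillate in time on the scale $1/r_n$, while $W^n$ is not
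assumed P-UT.

For $u\in\D$, let $J_\delta(u)$ be the number of jumps of $u^{[\delta]}$. Call a
sequence of adapted c\`adl\`ag processes $U^n$ \emph{tame} if $\|U^n\|=O_P(1)$ and
$J_\delta(U^n)=O_P(1)$ for every $\delta>0$. The skeletons of a tame sequence are
adapted, and for fixed $\delta$ their total variations are $O_P(1)$.

\begin{lemma}\label{lem:tame}
\begin{enumerate}[(i)]
\item The sum of two tame sequences is tame. Adapted sequences that converge in law to
a tight limit are tame, and so are P-UT sequences that start at zero.
\item If $U^n$ is tame, $S^n$ is P-UT and $\|S^n\|=o_P(1)$, then
$\|\int_0^\cdot U^n_{s-}\,dS^n_s\|=o_P(1)$.
\item If $U^n$ is tame and \textup{(A1)} and \textup{(A2)} hold, then
\[
 \Big\|\int_0^\cdot D_{r_n}(s,U^n_{s-})\,d(\hat A^n-A)_s\Big\|=o_P(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N_\delta(u)$ be the largest number of disjoint intervals $(s,t]$ with
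$|u_t-u_s|>\delta$. Then $N_{2\delta}\le J_\delta\le N_{\delta/2}$ and
$N_\delta(u+u')\le N_{\delta/2}(u)+N_{\delta/2}(u')$. This proves the claim about
sums.

Suppose that $U^n$ converges in law to a tight limit. Given $\epsilon,\delta>0$, there
is a finite set of step functions such that, for large $n$, $U^n$ is within $\delta/2$
of one of them with probability at least $1-\epsilon$. On that event, $\|U^n\|$ and
$N_\delta(U^n)$ are bounded by constants.

Suppose that $S^n$ is P-UT and starts at zero. Then $\|S^n\|=O_P(1)$. With $\sigma_i$
the skeleton times,
\begin{align*}
 \delta^2J_\delta(S^n)
 &\le\sum_i|S^n_{\sigma_{i+1}\wedge\T}-S^n_{\sigma_i\wedge\T}|^2\\
 &=|S^n_\T|^2-2\int_0^\T\big((S^n)^{[\delta]}_{s-}\big)^\intercal dS^n_s,
\end{align*}
which is $O_P(1)$ by (F3).

(ii) Replacing $U^n$ by $(U^n)^{[\delta]}$ changes the integral by at most $\delta$
times a variable that is bounded in probability, uniformly in $n$ and $\delta$. For
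fixed $\delta$, the integral of the skeleton is $o_P(1)$ by \eqref{eq:parts}. Let
$n\to\infty$ and then $\delta\to0$.

(iii) The maps $D_{r_n}(s,\cdot)$ are $L$-Lipschitz, and $\hat A^n-A$ is P-UT. As in
(ii), we may therefore replace $U^n$ by its skeleton at a fixed level $\delta$. The
integral then equals $\int_0^\cdot f^n_{s-}\,dW^n_s$, where
\[
 f^n:=F\big(X+(U^n)^{[\delta]}/r_n\big)-F(X).
\]
We have $\|f^n\|\le L\|U^n\|/r_n=o_P(1)$ and
\[
 v(f^n)\le2Lv(X)+Lv\big((U^n)^{[\delta]}\big)/r_n=O_P(1).
\]
Split $W^n$ into its skeleton at level $\epsilon$ and a remainder. By
\eqref{eq:parts},
\[
 \Big\|\int_0^\cdot f^n_{s-}\,dW^n_s\Big\|
 \le\|f^n\|\,v\big((W^n)^{[\epsilon]}\big)+(2\|f^n\|+v(f^n))\,\epsilon .
\]
The first term is $o_P(1)$, since $W^n$ is tame. Let $n\to\infty$ and then
$\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Subtracting \eqref{eq:ode} from \eqref{eq:plugin} gives
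\[
 Z^n_t=Y^n_t+\int_0^tD_{r_n}(s,Z^n_{s-})\,d\hat A^n_s .
\]
Fix $M>0$, let $\tau=\inf\{t\le\T:|Z^n_t|>M\}$, and put
\[
 U^n:=Y^n+\int_0^\cdot1_{\{s\le\tau\}}D_{r_n}(s,Z^n_{s-})\,d\hat A^n_s .
\]
The integrand is bounded by $LM$, so $U^n$ is tame by (F3) and Lemma
\ref{lem:tame}(i). Let $h^n$ be the integral in Lemma \ref{lem:tame}(iii), so that
$\|h^n\|=o_P(1)$. On the closed interval $[0,\tau\wedge\T]$ we have $U^n=Z^n$, and
hence
\[
 Z^n_t=Y^n_t+h^n_t+\int_0^tb_{r_n}(s,Z^n_{s-})\,d\mu_s .
\]
By uniqueness, $Z^n=\Psi_{r_n}(Y^n+h^n)$ on that interval.

If $\tau\le\T$, then $M\le|Z^n_\tau|\le e^{Lm}(\|Y^n\|+\|h^n\|)$ by
\eqref{eq:gronwall}. Thus
\[
 \limsup_nP(\tau\le\T)\le\limsup_nP\big(e^{Lm}(\|Y^n\|+1)\ge M\big),
\]
which tends to zero as $M\to\infty$. If $\tau=\infty$, then
$\|Z^n-\Psi_{r_n}(Y^n)\|\le e^{Lm}\|h^n\|$. This proves the first claim. The second
follows from $\|\Psi_{r_n}(Y^n)\|\le e^{Lm}\|Y^n\|$.
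\end{proof}

\subsection*{Proof of Lemma \ref{lem:rigid}}
\begin{proof}
Let $H_Y$ and $H_Z$ be the closed subspaces of $L^2(P)$ spanned by the centered
coordinates of $Y$ and of $Z$. Let $P_Y$ and $P_Z$ be the orthogonal projections onto
them. For $\eta\in L^2(P)$ put
\[
 y^\eta_t:=\Cov(Y_t,\eta),\qquad z^\eta_t:=\Cov(Z_t,\eta).
\]
These functions lie in $\D$, by (F2) and dominated convergence. Let $c$ be a constant
in \eqref{eq:volterra} for both maps.

\emph{Step 1: two covariance bounds.} Let $\eta\in H_Y$. Under the probability measure
with density $\exp(\epsilon\eta-\epsilon^2E\eta^2/2)$, the process $Y$ has the law
that $Y+\epsilon y^\eta$ has under $P$. This is the Cameron--Martin formula, which can
be checked on finite-dimensional distributions. With $N(y)=\Theta_1(y)-y$, it gives
\[
 E\big[(Z_t-Y_t)(e^{\epsilon\eta-\epsilon^2E\eta^2/2}-1)\big]
 =E\big[N(Y+\epsilon y^\eta)_t-N(Y)_t\big].
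\]
Divide by $\epsilon$ and let $\epsilon\to0$. The difference quotient of the density
tends to $\eta$ in $L^2$, and the right side is controlled by \eqref{eq:volterra}.
This proves the first bound below, and the second follows by symmetry:
\begin{align}
 |z^\eta_t-y^\eta_t|&\le c\int_0^t\|y^\eta\|_{s-}\,d\mu_s,\qquad\eta\in H_Y,
 \label{eq:c1}\\
 |y^\zeta_t-z^\zeta_t|&\le c\int_0^t\|z^\zeta\|_{s-}\,d\mu_s,\qquad\zeta\in H_Z.
 \label{eq:c2}
\end{align}

\emph{Step 2: a self-adjoint operator with a Volterra bound is zero.} Let $R$ be a
bounded self-adjoint operator on $H_Y$ such that
\begin{equation}\label{eq:R}
 |y^{R\eta}_t|\le c'\int_0^t\|y^\eta\|_{s-}\,d\mu_s
 \qquad\text{for all }\eta\in H_Y,\ t\le\T .
\end{equation}
Iterating and using \eqref{eq:simplex}, we get
$\|y^{R^j\eta}\|\le(c'm)^j\|y^\eta\|/j!$. Now let $\eta$ be a nonzero centered
coordinate of some $Y_t$. Then $\langle R^{2j}\eta,\eta\rangle$ is a coordinate of
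$y^{R^{2j}\eta}_t$. Jensen's inequality for the spectral measure of $\eta$ gives
\[
 \bigg(\frac{\langle R\eta,R\eta\rangle}{\langle\eta,\eta\rangle}\bigg)^j
 \le\frac{\langle R^{2j}\eta,\eta\rangle}{\langle\eta,\eta\rangle}
 \le\frac{(c'm)^{2j}}{(2j)!}\,\frac{\|y^\eta\|}{\langle\eta,\eta\rangle}.
\]
Take $j$th roots and let $j\to\infty$ to get $R\eta=0$. Such $\eta$ span a dense
subspace of $H_Y$, so $R=0$.

\emph{Step 3: $H_Y=H_Z$.} The restriction $R$ of $I-P_YP_Z$ to $H_Y$ is self-adjoint.
For $\eta\in H_Y$ put $\zeta=P_Z\eta$. Then $z^\zeta=z^\eta$ and
$y^{P_Y\zeta}=y^\zeta$, so
\[
 y^{R\eta}=(y^\eta-z^\eta)+(z^\zeta-y^\zeta).
\]
By \eqref{eq:c1}, $\|z^\zeta\|_{s-}=\|z^\eta\|_{s-}\le(1+cm)\|y^\eta\|_{s-}$. Hence
\eqref{eq:c1} and \eqref{eq:c2} give \eqref{eq:R} with $c'=c(2+cm)$, and $R=0$. It
follows that
\[
 E(\eta-P_Z\eta)^2=\langle R\eta,\eta\rangle=0,
\]
so $H_Y\subset H_Z$. By symmetry the two spaces are equal. In particular, $Y$ and $Z$
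are jointly Gaussian.

\emph{Step 4: equal laws.} In this case there is an orthogonal operator $U$ on
$H_Y=H_Z$ that sends each centered coordinate of $Y$ to the corresponding one of $Z$.
It satisfies $z^{U\eta}=y^\eta$ and $y^{U^{-1}\eta}=z^\eta$. The operator
$R=2I-U-U^{-1}$ is self-adjoint, and
\[
 y^{R\eta}=(y^\eta-z^\eta)+(z^{U\eta}-y^{U\eta}).
\]
By \eqref{eq:c1}, and by \eqref{eq:c2} with $\zeta=U\eta$, it satisfies \eqref{eq:R}
with $c'=2c$. Hence $E(\eta-U\eta)^2=\langle R\eta,\eta\rangle=0$ for all $\eta$. The
means of $Y$ and $Z$ agree and the paths are c\`adl\`ag, so $Y=Z$ almost surely.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
(i) The functions $y\mapsto\|\Psi_{r_n}(y)-\Psi_b(y)\|$ have a common Lipschitz
constant. They tend to zero on $\Su$ by Lemma \ref{lem:drift}(iii). Apply (F1) and
Theorem \ref{thm:approx}.

(ii) Sufficiency is (i). Suppose that $Z^n$ converges in law. Call $b$ a \emph{cluster
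drift} if $b_{\rho_j}\rightharpoonup b$ for some real sequence $\rho_j\to\infty$. Given
such a sequence, let $n_j$ be the first $n$ with $r_n\ge\rho_j$. Then $n_j\to\infty$,
and $r_{n_j}/\rho_j\to1$ because $r_{n+1}/r_n\to1$. Since
\[
 |b_r(s,x)-b_\rho(s,x)|\le2L|x|\,|1-\rho/r|,
\]
we also have $b_{r_{n_j}}\rightharpoonup b$. By Lemma \ref{lem:drift}(ii), (F1) and
Theorem \ref{thm:approx}, $Z^{n_j}$ converges in law to $\Psi_b(Y)$.

So for any two cluster drifts $b$ and $b'$, the processes $\Psi_b(Y)$ and
$\Psi_{b'}(Y)$ have the same law. Therefore $Y':=\Psi_{b'}^{-1}(\Psi_b(Y))$ has the law
of $Y$. Both $\Psi_{b'}^{-1}\circ\Psi_b$ and its inverse are Volterra maps, and Lemma
\ref{lem:rigid} gives $Y'=Y$ almost surely. By continuity, $\Psi_b=\Psi_{b'}$ on $\Su$.

Fix one cluster drift $b$. By Lemma \ref{lem:drift}(i) and (ii), every sequence
$\rho_j\to\infty$ now has a subsequence along which $\Psi_{\rho_j}\to\Psi_b$ pointwise
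on $\Su$. Hence $\Psi_r\to\Psi_b$ on $\Su$, and $b$ is tangent on $\Su$.

(iii) If $b$ is linear, then $\Psi_b$ is a continuous linear map, and $\Psi_b(Y)$ is
mean zero Gaussian. Conversely, suppose that the limit is Gaussian. By (i) and (ii) it
has the law of $Z=\Psi_b(Y)$ for a drift $b$ that is tangent on $\Su$. By Lemma
\ref{lem:rigid}, every coordinate of
\[
 Z_t-Y_t=\int_0^tb(s,Z_{s-})\,d\mu_s
\]
lies in $\R\oplus H_Z$.

Let $\eta$ run through a countable dense subset of the orthogonal complement of
$\R\oplus H_Z$ in the separable space $L^2(\sigma(Y))$. By Fubini's theorem,
$\int_0^tE[\eta\,b(s,Z_{s-})]\,d\mu_s=0$ for all $t$. Thus, for $\mu$-almost every $s$,
the coordinates of $b(s,Z_{s-})$ lie in $\R\oplus H_Z$. For such $s$, this vector is
jointly Gaussian with $Z_{s-}$. It equals its conditional expectation given $Z_{s-}$,
which is affine. By continuity, $b(s,\cdot)$ is affine on the support $\mathcal R_s$ of
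$Z_{s-}$.

The set $\mathcal R_s$ is an affine subspace, and by continuity it contains
$\Psi_b(y)_{s-}$ for every $y\in\Su$. Since $0\in\Su$, it contains zero, and so it is
the range of $\Cov(Z_{s-})$. The orthogonal projection $\Pi_s$ onto $\mathcal R_s$ is
therefore Borel in $s$. As $b(s,0)=0$, the formula $B_sx:=b(s,\Pi_sx)$ defines a linear
drift, once we set $B_s=0$ on the exceptional null set. For $y\in\Su$, the function
$\Psi_b(y)$ solves the equation with drift $B$. Hence $\Psi_B=\Psi_b$ on $\Su$, and $B$
is tangent on $\Su$ by Lemma \ref{lem:drift}(iii).

(iv) Sufficiency follows from Lemma \ref{lem:D}. For the converse, take $B$ from (iii)
and put $Z=\Psi_B(Y)$. Any cluster drift $b'$ satisfies $\Psi_{b'}=\Psi_B$ on $\Su$, by
Lemma \ref{lem:drift}. So, almost surely,
\[
 \int_0^t\{b'(s,Z_{s-})-B_sZ_{s-}\}\,d\mu_s=0\qquad\text{for all }t .
\]
By Fubini's theorem, $b'(s,Z_{s-})=B_sZ_{s-}$ almost surely, for $\mu$-almost every
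$s$. For almost every $s$ the vector $Z_{s-}$ has full support, and then
$b'(s,x)=B_sx$ for all $x$. Lemma \ref{lem:drift}(i) now gives
$b_r\rightharpoonup B$ as $r\to\infty$, that is,
\[
 r\{G_t(x/r)-G_t(0)\}\to\Big(\int_0^tB_s\,d\mu_s\Big)x .
\]
The left sides are $Lm$-Lipschitz in $x$, so the convergence is uniform on the unit
sphere. This is \eqref{eq:D}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:ae}}
\begin{proof}
We use the following extension of Rademacher's theorem \cite{Phelps}. A locally
Lipschitz map from an open subset of a separable Banach space to $\R^d$ is G\^ateaux
differentiable, with a bounded linear derivative, outside a Gaussian null set.

Let $\mathbb E_0$ be the set of $\theta\in\mathbb E$ for which a solution $X(\theta)$
as in the theorem exists. For the cutoff version of $F$ at a given
$\theta\in\mathbb E_0$, Gronwall's inequality shows that solutions with data $(X_0',A')$
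and $(X_0'',A'')$ differ by at most
\[
 e^{Lv(A')}\big(|X_0'-X_0''|+v(A'-A'')\sup|F|\big).
\]
Solutions with nearby data therefore stay where the cutoff equals one. Hence
$\mathbb E_0$ is open, and $\theta\mapsto X(\theta)$ is locally Lipschitz on it.

Fix a countable dense set of times that contains $\T$. Let $\mathcal N$ be the set of
$\theta\in\mathbb E_0$ at which $X_t(\cdot)$ fails to be G\^ateaux differentiable for at
least one of these times. It is Gaussian null.

Let $\theta\in\mathbb E_0\setminus\mathcal N$. For $h=(x,w)\in\overline{\mathbb E}$ put
$y(h)=x+\int_0^\cdot F(X_{s-})\,dw_s$. If $h\in\mathbb E$, Theorem \ref{thm:approx}
applies to the deterministic estimators $\theta_0+\theta+h/r$, along any sequence
$r\to\infty$. It gives
\[
 \big\|r\{X(\theta+h/r)-X(\theta)\}-\Psi_r(y(h))\big\|\to0 .
\]
So $\Psi_r(y(h))$ converges at the chosen times, to a limit that is linear in $h$. By
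(F4), applied to $\Psi_r(y(h))-y(h)$, it converges in $\D$ to a limit $\Lambda h$, and
$\Lambda$ is linear on $\mathbb E$.

By \eqref{eq:parts} and \eqref{eq:gronwall}, the maps $h\mapsto\Psi_r(y(h))$ have a
common Lipschitz constant for the uniform norm. They therefore converge on all of
$\overline{\mathbb E}$ to a continuous linear extension of $\Lambda$. By (F1) and
Theorem \ref{thm:approx}, $Z^n$ converges in law to $\Lambda(Z_0,W)$, which is mean
zero Gaussian.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:thin}}
\begin{proof}
Use the filtration in which all data are known at time zero. Then $W^n$ is tame. Fix
$j$, put $\delta=2^{-j}/r_n$, and let
\[
 \bar A^n:=A+(W^n)^{[2^{-j}/4]}/r_n .
\]
Then $\|\bar A^n-\hat A^n\|\le\delta/4$ and $v(\bar A^n)\le m+o_P(1)$. Each jump of
$(\hat A^n)^{[\delta]}$ is an increment of $\hat A^n$ of size at least $\delta$. It
differs by at most $\delta/2$ from the increment of $\bar A^n$ over the same interval,
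so it is at most twice as large as that increment. The intervals are disjoint, and hence
$v_{n,j}\le2m+o_P(1)$.

The skeleton at level $1/r_n$ converges uniformly to $A$ in probability. Total variation
is lower semicontinuous, so $v_{n,0}\ge m-o_P(1)$. It follows that $P(j_n\ge j)\to1$ for
every fixed $j$. Therefore $r_n\|\tilde A^n-\hat A^n\|\le2^{-j_n}=o_P(1)$, and
$v(\tilde A^n)\le3v_{n,0}+1\le6m+1+o_P(1)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cov}}
\begin{proof}
Let $\Phi$ solve $d\Phi=(dK)\Phi$ with $\Phi_0=I$. It is invertible, since $K$ is
continuous. Variation of constants in \eqref{eq:limit} gives
$Z_t=\Phi_t(Z_0+\int_0^t\Phi_s^{-1}F(X_s)\,dW_s)$. With
$C:=\int_0^\cdot F(X_s)\,d\Sigma_s\,F(X_s)^\intercal$, we get
\[
 V_t=\Phi_t\Big(V_0+\int_0^t\Phi_s^{-1}\,dC_s\,(\Phi_s^{-1})^\intercal\Big)
 \Phi_t^\intercal,
\]
and the product rule gives the equation for $V$.

We next show that $\hat K^n$ is P-UT and that $\|\hat K^n-K\|=o_P(1)$. The integrands in
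both versions of $\hat K^n$ are bounded, which gives the first claim. The sequence $Z^n$
has a tight limit, so it is tame. For \eqref{eq:Khat}, apply Lemma \ref{lem:tame}(iii)
to $Z^n+e_l$ and to $Z^n$. Uniformly in $t$,
\[
 \hat K^n_te_l=\int_0^t\{b_{r_n}(s,Z^n_{s-}+e_l)-b_{r_n}(s,Z^n_{s-})\}\,d\mu_s+o_P(1).
\]
As functions of the path $Z^n$, these integrals have a common Lipschitz constant. At
every fixed path they converge uniformly to $Ke_l$, by Lemma \ref{lem:D} and (F4). Now
use (F1). For the gradient version, (F3) lets us replace $\nabla F_j(\hat X^n_-)$ by
$\nabla F_j(X_-)$, and Lemma \ref{lem:tame}(ii) then lets us replace $\hat A^n$ by $A$.

Let $\hat C^n$ be the last term of \eqref{eq:Vhat}. The variation of $\hat\Sigma^n$ is
at most the trace of $\hat\Sigma^n_\T$, so $\hat\Sigma^n$ and $\hat C^n$ are P-UT. The
same two replacements show that $\|\hat C^n-C\|=o_P(1)$.

Finally, let $\tau=\inf\{t\le\T:|\hat V^n_t|>\|V\|+1\}$. By \eqref{eq:Vhat}, (F3) and
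Lemma \ref{lem:tame}(i), the processes $\hat V^n$ stopped at $\tau$ are tame. Apply
Lemma \ref{lem:tame}(ii) with $S^n=\hat K^n-K$. Uniformly in $t\le\tau\wedge\T$,
\[
 |\hat V^n_t-V_t|\le o_P(1)+2L\int_0^t|\hat V^n_{s-}-V_s|\,d\mu_s .
\]
Gronwall's inequality gives $\sup_{t\le\tau\wedge\T}|\hat V^n_t-V_t|=o_P(1)$. This
supremum is at least one when $\tau\le\T$, so $P(\tau\le\T)\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:boot}}
\begin{proof}
Each of the two properties implies that $Z^n$ converges in law. By Theorem
\ref{thm:main}(ii), we may thus assume that $\Psi_r\to\Psi:=\Psi_b$ on the linear space
$\Su$. The definition of $\Psi_r$ gives $\Psi_r(cy)=c\Psi_{r/c}(y)$ for $c>0$. Hence
$\Psi(cy)=c\Psi(y)$ on $\Su$.

Each replicate, viewed as an estimator of $(X_0,A)$, satisfies (A1) and (A2). By Theorem
\ref{thm:approx} and (F1), $(Z^n,Z^{n*1},\dots,Z^{n*p})$ converges in law to
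\[
 \big(\Psi(Y),\ \Psi(Y+Y'_1)-\Psi(Y),\dots,\Psi(Y+Y'_p)-\Psi(Y)\big),
\]
where $Y,Y'_1,\dots,Y'_p$ are i.i.d. If $Z=\Psi(Y)$ is Gaussian, then $\Psi$ is linear
on $\Su$ by Theorem \ref{thm:main}(iii), and the bootstrap is valid.

Conversely, suppose that the bootstrap is valid. Then $Z':=\Psi(Y+Y'_1)-\Psi(Y)$ is an
independent copy of $Z$. Moreover, $Z+Z'=\Psi(Y+Y'_1)$ has the law of
$\Psi(\sqrt2Y)=\sqrt2Z$. Since $E\|Z\|^2<\infty$, this forces $EZ=0$. By iteration, $Z$
has the law of $2^{-j/2}$ times a sum of $2^j$ independent copies of itself. The central
limit theorem shows that its finite-dimensional distributions are Gaussian.

For the last claim, let $\varphi$ be bounded and Lipschitz on $\R^d$. By Jensen's
inequality, for every $p$,
\[
 E\sup_t|E^*\varphi(Z^*_t)-E\varphi(Z_t)|
 \le E\sup_t\Big|\frac1p\sum_{j=1}^p\varphi(Z^{n*j}_t)-E\varphi(Z_t)\Big| .
\]
As $n\to\infty$, the right side converges to the same expression for $p$ independent
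copies of $Z$. That expression tends to zero as $p\to\infty$, by the law of large
numbers in a separable Banach space. Apply this to $e^{-|x|^2/2}$ and to the entries of
$xx^\intercal e^{-|x|^2/2}$. Diagonalizing $V_t=\Cov(Z_t)$ gives
\[
 Ee^{-|Z_t|^2/2}=\det(I+V_t)^{-1/2},\qquad
 \frac{E[Z_tZ_t^\intercal e^{-|Z_t|^2/2}]}{Ee^{-|Z_t|^2/2}}=V_t(I+V_t)^{-1}.
\]
Since $V$ is bounded, $\hat M^n_t\to V_t(I+V_t)^{-1}$ and then
$\hat M^n_t(I-\hat M^n_t)^{-1}\to V_t$, uniformly in $t$ and in probability.
\end{proof}

\end{document}
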